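\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\Rch{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{The Nonsmooth Maximum Principle and the Hamiltonian Inclusion in Banach Spaces Hold Exactly When Reachable Sets Are Compact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonconvex infinite horizon problems with Lipschitz data for the system $\dot x=Ax+Bv$ in a separable Banach space, where $v=f(t,x,u)$ or $v\in\Gamma(t,x)$. We prove that Clarke's nonsmooth maximum principle is valid for all such problems if and only if the reachable set of the linear system under bounded inputs is relatively compact. The same criterion governs the Hamiltonian inclusion. When $B$ is the identity, it says that the semigroup is compact. In particular, both necessary conditions are false for ordinary differential equations in every infinite-dimensional Banach space, even without endpoint constraints. Under the criterion, the adjoint variable also satisfies the sensitivity relation at every time and the transversality condition at infinity. An explicit spatial growth model exhibits both sides of the dichotomy.

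\medskip
\noindent{\bfseries MSC2020 Subject Classification:} Primary: 49K27, 49J52, 34G25; Secondary: 49K21, 47D06, 91B62
\end{abstract}

\section{Introduction}
In growth theory the adjoint variable is the shadow price of capital, and the maximum principle says that its motion is determined by the derivative of the Hamiltonian. Fixed costs and capacity limits make technologies nonconvex and nonsmooth. With finitely many capital goods this causes no difficulty, thanks to two theorems of Clarke which require only Lipschitz dependence on the state: the nonsmooth maximum principle \cite{cl76} and the Hamiltonian inclusion \cite{cl83}. The latter holds for nonconvex velocity sets as well; see \cite{cl05,vi14}.

When capital is distributed over locations or vintages, the state lies in a Banach space. Frankowska and Sagara \cite{fs} derived necessary conditions for nonconvex infinite horizon problems in an arbitrary separable Banach space. Their standing hypotheses are of Lipschitz type, but their adjoint inclusions need more: a superdifferentiable integrand, and either an interiority condition or Fr\'echet differentiable dynamics. They obtain the Hamiltonian form under convexity. This raises the question whether Lipschitz continuity alone suffices, as it does in $\R^n$. One might expect so. The familiar failures of the maximum principle in infinite dimensions come from endpoint constraints (see \cite{fa99,ly95}), and these problems have none.

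We answer the question for every semilinear system $\dot x=Ax+Bv$. Firstly, if the reachable set of the linear system is relatively compact, then both of Clarke's theorems hold, with no convexity, interiority, differentiability, or reflexivity. The adjoint variable is, up to sign, a generalized gradient of the value function at every time, and it vanishes at infinity.

Secondly, for \emph{every} pair $(A,B)$ whose reachable set is not relatively compact, both theorems are false. If $B$ is the identity, they fail from all initial states in a prescribed ball, and admitting abnormal multipliers or dropping the transversality condition does not help. In the setting of \cite{fs}, where $A=0$, each of the two theorems therefore characterizes the finite-dimensional spaces.

For smooth semilinear problems we refer to \cite{cf92,fa99,ly95}, and for smooth dynamics with a Lipschitz cost to \cite{kl14}. Nonsmooth maximum principles for particular classes of evolution equations go back to Barbu \cite{ba84} and Yong \cite{yo90}. Compactness is a customary tool in that literature, so its usefulness is no surprise. Euler--Lagrange conditions, which involve normals to the graph of the dynamics instead of gradients of a Hamiltonian, were obtained in reflexive spaces by Mordukhovich \cite[Chapter 6]{mo06} and Mordukhovich and Wang \cite{mw15}; see also \cite{gpv22} for the calculus of variations in Asplund spaces. It is known that such normals cannot always be computed by scalarization \cite[Example 1.35]{mo06}, and our counterexample builds on that example. We are not aware of an earlier counterexample to either of Clarke's theorems with a free endpoint, of a characterization of their validity, or of a Hamiltonian inclusion for nonconvex problems in general separable Banach spaces.

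Section 2 fixes notation. Section 3 describes the problems and the required estimates for the value function. The main results are stated in Section 4 and applied to spatial growth in Section 5. Appendix I proves the auxiliary results and Appendix II the main theorems.

\section{Preliminaries}
Unless stated otherwise, $E$ and $Z$ are separable real Banach spaces. Closed unit balls are denoted by $\B$, and $\R_+$ carries the Lebesgue $\sigma$-algebra. For a locally Lipschitz function $\psi$ on any Banach space, the \textit{Clarke directional derivative} and \textit{subdifferential} are
$$
\psi^\circ(x;h)=\limsup_{y\to x,\ \theta\downarrow0}\frac{\psi(y+\theta h)-\psi(y)}{\theta},\qquad
\partial^\circ\psi(x)=\{x^*\mid \ip{x^*}{h}\le\psi^\circ(x;h)\ \forall h\}.
$$
We use the following facts from \cite[Chapter 2]{cl83}. The function $\psi^\circ$ is upper semicontinuous in $x$, and sublinear and continuous in $h$. One has $\partial^\circ(-\psi)=-\partial^\circ\psi$ and $\partial^\circ(\psi_1+\psi_2)\subset\partial^\circ\psi_1+\partial^\circ\psi_2$. There is $y\in[x,x+h]$ with $\psi(x+h)-\psi(x)\le\psi^\circ(y;h)$ (Lebourg's theorem). If $\psi$ is convex and Gateaux differentiable at $x$, then $\partial^\circ\psi(x)=\{\nabla\psi(x)\}$.

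A Lipschitz map $g:E\to Z$ is called \textit{compactly Lipschitzian} at $x$ (cf.\ \cite{th80}) if the sequence $\theta_n^{-1}(g(y_n+\theta_nh)-g(y_n))$ is relatively compact whenever $h\in E$, $y_n\to x$, and $\theta_n\to0^+$. Strictly differentiable maps have this property.

Let $A$ generate a $C_0$-semigroup $S$ on $E$, with $\|S(t)\|\le Me^{\omega t}$, $M\ge1$, $\omega\ge0$. The semigroup is \textit{compact} if $S(t)$ is compact for every $t>0$. Let $B:Z\to E$ be a bounded linear operator, normalized so that $\|B\|\le1$. Solutions of $\dot x=Ax+Bv$ are understood in the mild sense:
$$
x(t)=S(t-s)x(s)+\int_s^tS(t-\tau)Bv(\tau)d\tau.
$$
An \textit{adjoint pair} consists of $p,w:\R_+\to E^*$ such that $w$ is weakly$^*$ scalarly measurable, $\|w(\cdot)\|$ has a locally integrable majorant, and
\begin{equation}\label{adj}
p(t)=S(T-t)^*p(T)+\int_t^TS(s-t)^*w(s)ds\qquad(0\le t\le T),
\end{equation}
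the integral being a Gelfand integral. Thus $p$ is weakly$^*$ continuous and $w=-\dot p-A^*p$ in the mild sense.

For $0\le s<t$ put
$$
\Rch(s,t):=\left\{\int_s^tS(\tau)Bv(\tau)d\tau\ \Big|\ v:[s,t]\to\B\text{ measurable}\right\}.
$$
Then $\Rch(0,t)$ is the set reachable from the origin at time $t$. Since $Z$ is separable,
\begin{equation}\label{supp}
\sup_{x\in\Rch(s,t)}\ip{x^*}{x}=\int_s^t\|B^*S(\tau)^*x^*\|d\tau .
\end{equation}
We say that $(A,B)$ \textit{has compact reachable sets} if $\Rch(0,1)$ is relatively compact in the norm of $E$.

\begin{prop}\label{reach}
\begin{enumerate}[\rm(i)]
\item If $(A,B)$ has compact reachable sets, then $\Rch(0,t)$ is relatively compact for every $t>0$.
\item If $S$ or $B$ is compact, then $(A,B)$ has compact reachable sets. The pair $(A,\mathrm{Id})$ has compact reachable sets only if $S$ is compact.
\item If $(A,B)$ does not have compact reachable sets, then for every small $\eta>0$ there are a weakly$^*$ null sequence $\{x_n^*\}$ in $E^*$ and points $\zeta_n\in\Rch(\eta,2\eta)$ with $\inf_n\ip{x_n^*}{\zeta_n}>0$.
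\end{enumerate}
\end{prop}

\noindent See Subsection \ref{pf-reach} for the proof.

Two further tools are used throughout. A nonempty-valued multifunction from an interval into a complete separable metric space has a measurable selector if its graph is measurable \cite[Theorem III.22]{cv77}. If $J$ is continuous and bounded below on a complete metric space $(\mathcal X,d)$, then for all $z_0\in\mathcal X$ and $\varepsilon>0$ there is $z$ with $J(z)\le J(z_0)$ which minimizes $J+\varepsilon d(\cdot,z)$ (Ekeland's principle \cite{ek74}).

\section{Value Functions for Semilinear Problems}
\subsection{Two Nonconvex Problems}
The variational problem is
\begin{equation}\tag{$\mathrm P_t$}
\inf\int_t^\infty L(s,x(s),v(s))ds\quad\text{s.t.}\quad\dot x=Ax+Bv,\ \ v(s)\in\Gamma(s,x(s))\text{ a.e.},\ \ x(t)=\xi,
\end{equation}
and the optimal control problem is
\begin{equation}\tag{$\tilde{\mathrm P}_t$}
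\inf\int_t^\infty\tilde L(s,x(s),u(s))ds\quad\text{s.t.}\quad\dot x=Ax+Bf(s,x,u),\ \ u(s)\in U(s)\text{ a.e.},\ \ x(t)=\xi.
\end{equation}
We always assume $(\mathrm H_1)$ and $(\mathrm H_2)$ for the first problem, and $(\tilde{\mathrm H}_1)$ and $(\mathrm H_2)$ for the second. Here $\gamma,l,l_1,l_2:\R_+\to\R_+$ are measurable.

\begin{description}
\item[$\mathbf{(H_1)}$] $\Gamma:\R_+\times E\rightsquigarrow Z$ has nonempty closed values, and $\Gamma$ and $L:\R_+\times E\times Z\to\R$ are measurable in $t$. Moreover,
\begin{gather*}
\Gamma(t,0)\subset\gamma(t)\B,\qquad\Gamma(t,x)\subset\Gamma(t,x')+\gamma(t)\|x-x'\|\B,\\
|L(t,0,0)|\le l_1(t),\qquad|L(t,x,v)-L(t,x',v')|\le l_1(t)\|x-x'\|+l_2(t)\|v-v'\|.
\end{gather*}
We put $l:=l_1+l_2\gamma$.
\item[$\mathbf{(\tilde H_1)}$] $X$ is a complete separable metric space and $U:\R_+\rightsquigarrow X$ is measurable with nonempty closed values. The map $(f,\tilde L):\R_+\times E\times X\to Z\times\R$ is measurable in $t$ and continuous in $(x,u)$. For $u\in U(t)$ we have $\|f(t,0,u)\|\le\gamma(t)$ and $|\tilde L(t,0,u)|\le l(t)$, and $f(t,\cdot,u)$ and $\tilde L(t,\cdot,u)$ are Lipschitz of ranks $\gamma(t)$ and $l(t)$.
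\item[$\mathbf{(H_2)}$] $\gamma$ is locally integrable and $\int_0^\infty m(t)l(t)dt<\infty$, where
$$m(t):=\exp\left(\omega t+M\int_0^t\gamma(s)ds\right).$$
\end{description}
For $A=0$ and $B=\mathrm{Id}$, the standing hypotheses of \cite{fs} imply $(\mathrm H_1)$ and $(\mathrm H_2)$. Finite horizon problems with a free endpoint are included, by letting the data vanish after the final time.

To treat the two problems together, let $G(t,x)\subset Z\times\R$ be the set
$$
\{(v,L(t,x,v))\mid v\in\Gamma(t,x)\}\quad\text{or}\quad\{(f(t,x,u),\tilde L(t,x,u))\mid u\in U(t)\},
$$
respectively, and let $\hat G(t,x)$ be its closed convex hull. Then $\hat G$ is measurable in $t$ and Lipschitz in $x$ for the Hausdorff distance, so its graph is measurable, and
\begin{equation}\label{growth}
\|v\|\le\gamma(t)(1+\|x\|),\quad|c|\le l(t)(1+\|x\|)\qquad\text{for }(v,c)\in\hat G(t,x).
\end{equation}
A \textit{process} is a triple $(x,v,c)$ formed by an admissible trajectory, its input, and its running cost.

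\subsection{A Dynamic Programming Inequality}
Let $V(t,\xi)$ be the value of the problem under consideration, and set
$$
k(t):=\frac{M}{m(t)}\int_t^\infty m(s)l(s)ds,\qquad K(t):=l(t)+\gamma(t)k(t).
$$
Then $\dot k=-\omega k-MK$, so $k$ is nonincreasing and
\begin{equation}\label{kK}
\lim_{t\to\infty}m(t)k(t)=0,\qquad k(t)=\int_t^\infty Me^{\omega(s-t)}K(s)ds.
\end{equation}
The next result bounds what can be gained by using the convexified technology of a state $y$ different from the actual state $x$.

\begin{thm}\label{value}
\begin{enumerate}[\rm(i)]
\item $|V(t,\xi)|\le k(t)(1+\|\xi\|)$, and $V(t,\cdot)$ is Lipschitz of rank $k(t)$.
\item Let $(y,v,c)$ be measurable on $[s,t]$, with $y$ bounded and $(v(\tau),c(\tau))\in\hat G(\tau,y(\tau))$ a.e. Then every solution $x$ of $\dot x=Ax+Bv$ on $[s,t]$ satisfies
$$
V(s,x(s))\le\int_s^t\big[c(\tau)+K(\tau)\|x(\tau)-y(\tau)\|\big]d\tau+V(t,x(t)).
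$$
\end{enumerate}
\end{thm}

\noindent This is a form of the Filippov and relaxation theorems (cf.\ \cite{fr90}). It is proved in Subsection \ref{pf-value}.

\section{Hamiltonian Inclusions and the Maximum Principle}
\subsection{The Characterization}
For $q\in Z^*$ define the \textit{Hamiltonian} and the \textit{Pontryagin function} by
$$
H(t,x,q):=\sup_{(v,c)\in G(t,x)}\{\ip qv-c\},\qquad\tilde H(t,x,u,q):=\ip q{f(t,x,u)}-\tilde L(t,x,u).
$$
The supremum is unchanged if $G$ is replaced by $\hat G$. The function $H$ is Lipschitz in $x$ of rank $\gamma(t)\|q\|+l(t)$, and in $q$ of rank $\gamma(t)(1+\|x\|)$. Its Clarke subdifferential in $(x,q)$ is a subset of $E^*\times Z^{**}$.

Let $(x_0,v_0,c_0)$ be an optimal process starting at time $0$. In the case of $(\tilde{\mathrm P}_0)$, let $u_0$ be its control. For an adjoint pair $(p,w)$ we consider Clarke's adjoint inclusion, the Hamiltonian inclusion, the maximum condition, the transversality condition, and the sensitivity relation:
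\begin{align}
&w(t)\in\partial^\circ_x\tilde H(t,x_0(t),u_0(t),B^*p(t))&&\text{a.e. }t\in\R_+,\tag{AI}\label{AI}\\
&(w(t),v_0(t))\in\partial^\circ_{x,q}H(t,x_0(t),B^*p(t))&&\text{a.e. }t\in\R_+,\tag{HI}\label{HI}\\
&H(t,x_0(t),B^*p(t))=\ip{B^*p(t)}{v_0(t)}-c_0(t)&&\text{a.e. }t\in\R_+,\tag{M}\label{M}\\
&e^{\omega t}\|p(t)\|\to0&&\text{as }t\to\infty,\tag{T}\label{T}\\
&-p(t)\in\partial^\circ_xV(t,x_0(t))&&\text{for every }t\in\R_+.\tag{S}\label{S}
\end{align}
For $A=0$ and $B=\mathrm{Id}$, the first two read $-\dot p\in\partial^\circ_x\tilde H$ and $(-\dot p,\dot x_0)\in\partial^\circ H$.

\begin{thm}\label{main}
For a pair $(A,B)$ the following are equivalent.
\begin{enumerate}[\rm(a)]
\item $(A,B)$ has compact reachable sets.
\item Every optimal process of every problem $(\tilde{\mathrm P}_0)$ has an adjoint pair satisfying \eqref{AI}, \eqref{M}, and \eqref{T}.
\item Every optimal process of every problem $(\mathrm P_0)$ has an adjoint pair satisfying \eqref{HI}, \eqref{M}, and \eqref{T}.
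\end{enumerate}
In that case the adjoint pairs in {\rm(b)} and {\rm(c)} can be chosen to satisfy \eqref{S} as well.
\end{thm}

\noindent Theorem \ref{main} is the combination of Theorems \ref{pos} and \ref{neg} below. Proposition \ref{reach}(ii) then gives:

\begin{cor}
Let $Z=E$ and $B=\mathrm{Id}$. Each of {\rm(b)} and {\rm(c)} holds if and only if $S$ is compact. If moreover $A=0$, each holds if and only if $\dim E<\infty$.
\end{cor}

For instance, both principles are valid for the heat equation on a circle. They are valid for any semigroup when $B$ has finite rank, as in the usual formulation of delay equations. With $B=\mathrm{Id}$, they fail for the heat equation on the line and for every $C_0$-group on an infinite-dimensional space.

\subsection{Necessary Conditions under the Compactness Assumption}
\begin{thm}\label{pos}
Let $(A,B)$ be arbitrary and let $(x_0,v_0,c_0)$ be an optimal process.
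\begin{enumerate}[\rm(i)]
\item In either problem there is an adjoint pair satisfying \eqref{M}, \eqref{T}, and \eqref{S} which also satisfies \eqref{HI} if $(A,B)$ has compact reachable sets. In $(\mathrm P_0)$, without compactness, it satisfies \eqref{HI} at almost every $t$ such that $v_0(t)\in\operatorname{int}\Gamma(t,x_0(t))$ and $L(t,x_0(t),\cdot)$ is Fr\'echet differentiable at $v_0(t)$.
\item In $(\tilde{\mathrm P}_0)$ there is an adjoint pair satisfying \eqref{M}, \eqref{T}, and \eqref{S} which also satisfies \eqref{AI} if $(A,B)$ has compact reachable sets. Without compactness, it satisfies \eqref{AI} at almost every $t$ such that $f(t,\cdot,u_0(t))$ is compactly Lipschitzian at $x_0(t)$.
\end{enumerate}
\end{thm}

\noindent The proof occupies Subsection \ref{pf-pos}. A supporting price thus always exists. What can fail is the description of its motion by the Hamiltonian.

\subsection{Failure without the Compactness Assumption}
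For $\lambda\ge0$, the conditions \textit{with multiplier} $\lambda$ are obtained on replacing $L$, $\tilde L$, $c_0$ by $\lambda L$, $\lambda\tilde L$, $\lambda c_0$. We call a problem \textit{additive} if
$$
X=Z,\quad f(t,x,u)=u+g(t,x),\quad\Gamma(t,x)=U(t)+g(t,x),\quad\tilde L(t,x,u)=L(t,x,f(t,x,u)),
$$
with $U(t)$ convex and $L(t,\cdot,\cdot)$ convex. Such a problem is of both types $(\mathrm P_0)$ and $(\tilde{\mathrm P}_0)$.

\begin{thm}\label{neg}
Suppose that $(A,B)$ does not have compact reachable sets.
\begin{enumerate}[\rm(i)]
\item There is an additive problem, with compact velocity sets and with data vanishing after a finite time, which has a unique optimal process and for which no adjoint pair satisfies \eqref{M}, \eqref{T}, and one of \eqref{AI}, \eqref{HI}.
\item Let $Z=E$, $B=\mathrm{Id}$, and $\rho>0$. There is an additive problem with the following property. Optimal processes exist from every $\xi\in\rho\B$. If along any one of them an adjoint pair satisfies \eqref{M} and one of \eqref{AI}, \eqref{HI} with a multiplier $\lambda\ge0$, then $\lambda=0$ and $p\equiv0$.
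\end{enumerate}
For $A=0$ and $B=\mathrm{Id}$, both statements hold in every infinite-dimensional Banach space, separable or not, with strongly measurable controls.
\end{thm}

\noindent The construction is carried out in Subsection \ref{pf-neg}.

\begin{rem}
In the example, a control effort of size $\sigma$ earns $\sigma$. The dynamics then turn it into a displacement of order $\sigma$ whose direction does not settle down as $\sigma\downarrow0$. A convex cost charges at least $2\sigma$ for this displacement, although its derivative at the origin is zero in every fixed direction. The Hamiltonian detects the gain and misses the charge.
\end{rem}

\begin{rem}
For smooth problems with a point target, the usual hypothesis ensuring a nontrivial multiplier is that the reachable set be large, namely of finite codimension; see \cite{fa99,ly95}. By Theorem \ref{main}, Lipschitz data require it to be small.
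\end{rem}

\section{An Application: Spatial Growth with Fixed Costs}
\subsection{Mobile Capital}
Let $I=\R/\mathbb Z$ be the circle of locations, with its distance $d$, and let $E=Z=C(I)$ and $B=\mathrm{Id}$. Capital evolves according to
$$
\frac{\partial x}{\partial t}(t,\theta)=D\frac{\partial^2x}{\partial\theta^2}(t,\theta)+F(x(t,\theta),u(t,\theta),\theta).
$$
The case $D>0$ describes mobile capital, as in \cite{bcf13}. The case $D=0$ is the autarkic economy, which is treated in \cite[Section 5]{fs} for $F$ of class $C^3$.

Let $F$ be continuous, Lipschitz of constant rank $\gamma$ in its first variable, and such that $|F(0,\cdot,\cdot)|\le\gamma$. Let $u(t,\cdot)$ range over a nonempty closed set $X\subset C(I)$. Let $\tilde L=e^{-rt}\ell(x,u)$, where $r>\gamma$ and $\ell$ is continuous, Lipschitz in $x$ uniformly in $u$, and bounded on $\{0\}\times X$. If $D>0$, the heat semigroup on $C(I)$ is compact and contractive. By Theorem \ref{pos}, every optimal program is then supported by prices satisfying \eqref{AI}, \eqref{M}, \eqref{T}, and \eqref{S}, whatever kinks and nonconvexities $F$ and $\ell$ may have.

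\subsection{Autarky}
For $D=0$ the conclusion fails already for an autonomous model with a piecewise linear technology. Write $d(\theta):=d(\theta,0)\in[0,1/2]$. Output at $\theta$ is $(x-d(\theta))^+$, so the fixed cost grows with the distance from the center. Capital depreciates at unit rate. The planner chooses a uniform transfer $u(t)\in[0,1/2]$, which yields a direct benefit, and dislikes differences in wealth that exceed a linear transport cost:
$$
b(x):=\max_{\theta,\theta'\in I}\left\{x(\theta)-x(\theta')-\tfrac16d(\theta,\theta')\right\}.
$$
The problem is
\begin{equation}\tag{Q}\label{Q}
\inf\int_0^\infty e^{-2t}\left[b(x(t))-\frac{u(t)}{24}\right]dt\quad\text{s.t.}\quad\frac{\partial x}{\partial t}=(x-d(\theta))^+-x+u(t),\quad x(0)=0.
\end{equation}
Our hypotheses hold with $M=\gamma=1$, $\omega=0$, and $l(t)=2e^{-2t}$.

\begin{prop}
The unique optimal control of \eqref{Q} is $u_0\equiv0$. No adjoint pair satisfies \eqref{M}, \eqref{T}, and one of \eqref{AI}, \eqref{HI} along it.
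\end{prop}

\begin{proof}
For a control $u$ put
$$
s_0(t)=\int_0^tu(\tau)d\tau,\qquad s_1(t)=\int_0^te^{\tau-t}u(\tau)d\tau,\qquad\hat u=\int_0^\infty e^{-2t}u(t)dt.
$$
Then $x(t,0)=s_0(t)$. Fix $t$ and choose $\theta$ with $d(\theta)=\min\{1/2,s_0(t)\}$. Since $s_1\le d(\theta)$ on $[0,t]$, we have $x(t,\theta)=s_1(t)$. Hence $b(x(t))\ge\frac56s_0(t)-s_1(t)$, and the cost is at least
$$
\left(\frac56\cdot\frac12-\frac13-\frac1{24}\right)\hat u=\frac{\hat u}{24}.
$$
The control $u_0\equiv0$ gives $x_0\equiv0$ and cost $0$. This proves the first assertion.

The function $b$ is convex and Lipschitz. If $h\in C(I)$ is Lipschitz, then $b(sh)=0$ for small $|s|$. Such $h$ are dense, so $b$ has Gateaux derivative $0$ at the origin and $\partial^\circ b(0)=\{0\}$. For a measure $q\in C(I)^*$,
$$
\tilde H(t,x,0,q)=-\ip qx+q(\{0\})\,x(0)^++\int_{I\setminus\{0\}}(x(\theta)-d(\theta))^+\,q(d\theta)-e^{-2t}b(x).
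$$
On the open ball of radius $\eta$ the integral is Lipschitz of rank $|q|(\{0<d(\theta)<\eta\})$, which tends to $0$ with $\eta$. Thus \eqref{AI} implies
$$
\dot p(t)=p(t)-\kappa(t)\delta_0,\qquad\text{with $\kappa(t)$ between $0$ and $p(t)(\{0\})$},
$$
where $\delta_0$ is the Dirac measure at $0$. Condition \eqref{HI} implies the same. Indeed, $H-\tilde H|_{u=0}$ does not depend on $x$, and replacing $q$ by $q'$ changes a difference quotient in the direction $h$ by at most $\|q-q'\|\|h\|$, so $H^\circ(t,0,q;h,0)=\tilde H^\circ_x(t,0,0,q;h)$.

If $h(0)=0$, then $\ip{p(t)}h=e^t\ip{p(0)}h$, which vanishes by \eqref{T}. So $p(t)=\pi(t)\delta_0$ with $\pi\dot\pi=\pi(\pi-\kappa)\ge0$, and \eqref{T} gives $p\equiv0$. But $H(t,0,0)=e^{-2t}/48>0$, contrary to \eqref{M}.
\end{proof}

\appendix
\section{Appendix I}
\subsection{Proof of Proposition \ref{reach}}\label{pf-reach}
The sets $\Rch(s,t)$ increase with the interval, and
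$$
\Rch(r,t)=\Rch(r,s)+\Rch(s,t),\quad\Rch(s+\eta,t+\eta)=S(\eta)\Rch(s,t),\quad\Rch(0,\eta)\subset\eta Me^{\omega\eta}\B.
$$
The first two identities give (i).

(ii): If $S$ is compact, the inclusions $\Rch(0,1)\subset\Rch(0,\eta)+S(\eta)\Rch(0,1)$, $\eta>0$, show that $\Rch(0,1)$ is totally bounded. If $B$ is compact, $\Rch(0,1)$ lies in the closed convex hull of the relatively compact set $\{S(t)Bz\mid t\in[0,1],\,z\in\B\}$. If $B=\mathrm{Id}$, the identity $tS(t)x=\int_0^tS(\tau)S(t-\tau)x\,d\tau$ shows that $S(t)\B$ lies in a multiple of $\Rch(0,t)$.

(iii): Since $\Rch(0,1)$ is not totally bounded, neither is $\Rch(s,1)$ for some $s>0$. For $\eta\le s$, the latter set lies in a finite sum of sets $S(j\eta)\Rch(\eta,2\eta)$ with $j\ge0$. So the bounded set $\Rch(\eta,2\eta)$ is not totally bounded. Hence there is $\delta>0$ such that it lies in the $\delta$-neighborhood of no finite-dimensional subspace. Take increasing finite-dimensional subspaces $E_n$ with dense union, and $\zeta_n\in\Rch(\eta,2\eta)$ at distance at least $\delta$ from $E_n$. The Hahn--Banach theorem gives unit vectors $x_n^*$ vanishing on $E_n$ with $\ip{x_n^*}{\zeta_n}\ge\delta$. They form a weakly$^*$ null sequence. \qed

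\subsection{Proof of Theorem \ref{value}}\label{pf-value}
By \eqref{growth} and Gronwall's inequality, a process starting from $(s,\xi)$ satisfies
\begin{equation}\label{apriori}
1+\|x(\tau)\|\le(1+M\|\xi\|)\,m(\tau)/m(s).
\end{equation}
This gives the bound on $|V|$.

Call a measurable selector $(v,c)$ of $G(\cdot,y(\cdot))$ \textit{ordinary}, where in the control problem we also require that it come from a measurable control. Let $y$ be measurable and locally bounded on $[s,\infty)$, let $(v,c)$ be ordinary, and let $x$ solve $\dot x=Ax+Bv$. Suppose that $\Delta:=\|x-y\|$ vanishes outside a bounded interval. We claim that for every $\xi'\in E$,
\begin{equation}\label{fil}
V(s,\xi')\le\int_s^\infty(c+K\Delta)d\tau+k(s)\|\xi'-x(s)\|.
\end{equation}
Put $(z^0,v^0,c^0)=(y,v,c)$. Let $z^{j+1}$ be the solution with input $v^j$ and initial value $\xi'$. Choose an ordinary selector $(v^{j+1},c^{j+1})$ of $G(\cdot,z^{j+1}(\cdot))$ with
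$$
\|v^{j+1}-v^j\|\le\gamma\|z^{j+1}-z^j\|,\qquad|c^{j+1}-c^j|\le l\|z^{j+1}-z^j\|.
$$
In the variational problem this is possible by measurable selection. In the control problem one keeps the same control. The functions $\varrho_N:=\|z^1-x\|+\sum_{j=1}^N\|z^{j+1}-z^j\|$ satisfy
$$
\varrho_N(\tau)\le Me^{\omega(\tau-s)}\|\xi'-x(s)\|+\int_s^\tau Me^{\omega(\tau-r)}\gamma(r)(\Delta(r)+\varrho_N(r))dr,
$$
and therefore
$$
\varrho_N(\tau)\le\varrho(\tau):=Mm(\tau)\left[\frac{\|\xi'-x(s)\|}{m(s)}+\int_s^\tau\frac{\gamma(r)\Delta(r)}{m(r)}dr\right].
$$
So $(z^j,v^j,c^j)$ converges pointwise, with locally integrable majorants. The limit is a process from $(s,\xi')$ whose running cost is at most $c+l(\Delta+\varrho)$. By Fubini's theorem, $\int_s^\infty l\varrho=k(s)\|\xi'-x(s)\|+\int_s^\infty\gamma k\Delta$. This proves \eqref{fil}.

Applying \eqref{fil} to nearly optimal processes, with $y=x$, completes the proof of (i). Continuing $(y,v,c)$ beyond $t$ by a nearly optimal process from $(t,x(t))$ proves (ii) for ordinary selectors.

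For the general case of (ii), take ordinary selectors $g_1,g_2,\dots$ whose values are dense in $G(\tau,y(\tau))$ (a Castaing representation; see \cite{cv77}). At each $\tau$, select the first rational convex combination of the $g_i(\tau)$, in a fixed enumeration, within a given distance of $(v(\tau),c(\tau))$. Replace it by $g_1$ on the small set where its index is large. By \eqref{growth}, this approximates $(v,c)$ in $L^1$ by finite sums $\sum_i\lambda_ig_i$ with measurable convex weights $\lambda_i$.

For such a sum, divide $[s,t]$ into $j$ equal intervals, and in each of them give the index $i$ a subinterval whose length is the integral of $\lambda_i$ over that interval. The resulting indicator functions $\chi_i^j$ converge weakly$^*$ in $L^\infty$ to $\lambda_i$. By approximation with simple functions, $\int(\chi_i^j-\lambda_i)F\to0$ in norm for every Bochner integrable $F$. Hence the solutions from $x(s)$ driven by the ordinary selectors $\sum_i\chi_i^jg_i$ converge pointwise and boundedly to the solution driven by $\sum_i\lambda_ig_i$, and the costs converge too. As $V(t,\cdot)$ is continuous, the inequality in (ii) survives both approximations. \qed

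\subsection{Smoothing the Norm}
Fix a dense sequence $\{e_j\}_{j\ge1}$ in the unit ball of $E$. The following is the dual smoothing of \cite{ne05}, with a weakly$^*$ continuous quadratic form.

\begin{lem}\label{smooth}
For every $\delta>0$ there is a Gateaux differentiable function $\varphi:E\to\R_+$, Lipschitz of rank $1$, such that $\|z\|-\delta\le\varphi(z)\le\|z\|$ and
\begin{equation}\label{quad}
\varphi(z+\theta e_j)\le\varphi(z)+\theta\ip{\nabla\varphi(z)}{e_j}+2^j\theta^2/\delta\qquad(z\in E,\ \theta\in\R,\ j\ge1).
\end{equation}
\end{lem}

\begin{proof}
The form $Q(x^*)=\sum_j2^{-j}\ip{x^*}{e_j}^2$ is weakly$^*$ continuous on the dual unit ball, with values in $[0,1]$. Put
$$
\varphi(z)=\max_{\|x^*\|\le1}\{\ip{x^*}z-\delta Q(x^*)\}.
$$
The bounds and the Lipschitz property are clear. Let $z^*$ be a maximizer. The first order condition at $z^*$ gives $\ip{x^*}z-\delta Q(x^*)\le\varphi(z)-\delta Q(x^*-z^*)$ on the ball. Hence
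$$
0\le\varphi(z+\theta e_j)-\varphi(z)-\theta\ip{z^*}{e_j}\le\max_{s\in\R}\{\theta s-\delta2^{-j}s^2\}\le2^j\theta^2/\delta.
$$
Since $\varphi$ is Lipschitz and the $e_j$ are dense in the ball, $z^*$ is the Gateaux derivative of $\varphi$ at $z$.
\end{proof}

\section{Appendix II}
\subsection{Proof of Theorem \ref{pos}}\label{pf-pos}
We decouple the state from the argument of the data, following \cite{cl93,ir96}. The sensitivity relation comes from perturbations of the state priced by the value function, an idea of Clarke and Vinter \cite{cv87}; here the perturbations are jumps.

Let $\xi=x_0(0)$, $\nu_0=(x_0,v_0,c_0)$, and
$$
\Omega(t):=\{\nu=(y,v,c)\mid\|y-x_0(t)\|\le1,\ (v,c)\in\hat G(t,y)\}.
$$
Put $\pi(t,\nu):=\|y-x_0(t)\|+\pi_1(t,\nu)$, where
\begin{itemize}
\item for part (i), $\pi_1(t,\nu):=\|v-v_0(t)\|$;
\item for part (ii), $\pi_1(t,\nu):=0$ if $(v,c)=(f,\tilde L)(t,y,u_0(t))$, and $\pi_1(t,\nu):=1$ otherwise.
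\end{itemize}
The graph of $\Omega$ and the function $\pi$ are measurable, and $\pi(t,\nu_0(t))=0$. By \eqref{growth}, $\|v\|$, $|c|$, and $\pi$ are bounded on $\Omega(t)$ by a locally integrable function of $t$.

\medskip\noindent\textit{Step 1: Reduction of \eqref{S} to countably many times.}
Embed the set of weakly$^*$ continuous functions $p:\R_+\to E^*$ in the separable metrizable space $C(\R_+)^{\mathbb N}$ by $p\mapsto(\ip{p(\cdot)}{e_j})_j$. For each $t$, those $p$ with $-p(t)\notin\partial^\circ_xV(t,x_0(t))$ form a relatively open set. By the Lindel\"of property, countably many of these sets have the same union as all of them. So there are distinct times $t_1,t_2,\dots$ such that a weakly$^*$ continuous $p$ satisfies \eqref{S} as soon as it does so at each $t_i$.

\medskip\noindent\textit{Step 2: An auxiliary problem.}
Fix $n\ge1$. In Steps 2 and 3 the index $i$ runs over $1,\dots,n$. Let $\beta:=n^{-2}\exp(-\omega\max_it_i)$, and choose $\alpha\in(0,\beta]$ with $2k(0)\alpha\le\beta^2$. The functions
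$$
\sigma_i(a):=\sup\{V^\circ_x(t_i,x;-a)\mid\|x-x_0(t_i)\|\le2\beta\}
$$
are sublinear, and $|\sigma_i(a)|\le k(0)\|a\|$. For $\|a\|\le\alpha$ and every $x\in E$,
\begin{equation}\label{jump}
V(t_i,x-a)\le V(t_i,x)+\sigma_i(a)+\beta\|x-x_0(t_i)\|.
\end{equation}
This follows from Lebourg's theorem if $\|x-x_0(t_i)\|\le\beta$, and from $2k(0)\alpha\le\beta^2$ otherwise.

For $T>\max\{n,t_1,\dots,t_n\}$, let $\mathcal X$ be the set of pairs $(\nu,a)$, where $\nu=(y,v,c)$ is a measurable selector of $\Omega$ on $[0,T]$ and $a=(a_i)\in(\alpha\B)^n$. It is complete for the metric
$$
d((\nu,a),(\nu',a'))=\operatorname{meas}\{t\mid\nu(t)\ne\nu'(t)\}+\sum_i\|a_i-a_i'\|.
$$
With $(\nu,a)$ associate the state
$$
x(t)=S(t)\xi+\int_0^tS(t-s)Bv(s)ds+\sum_{t_i\le t}S(t-t_i)a_i.
$$
By \eqref{growth} and \eqref{apriori}, $\|v\|\le2(1+M\|\xi\|)\gamma m$. Also $\int_0^TMe^{\omega(T-s)}\gamma m\,ds\le m(T)$ and $n\alpha\le1$. Hence $1+\|x(T)\|\le Cm(T)$, where $C$ depends only on $M$ and $\xi$. So $|V(T,x(T))|\le Cm(T)k(T)$. Using \eqref{kK}, fix first $T$ and then $\delta\in(0,1)$ such that
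$$
2Cm(T)k(T)+\delta\left(1+\int_0^TK\,dt\right)<\alpha\beta.
$$
Let $\varphi$ be given by Lemma \ref{smooth}, and put $\theta:=\delta/n$ and $\varepsilon:=\theta/n$. Define the continuous function $J$ on $\mathcal X$ by
$$
J(\nu,a):=\int_0^T\big[c+K\varphi(x-y)+\beta\pi(t,\nu)\big]dt+\sum_i\big[\sigma_i(a_i)+\beta\|a_i\|+\beta\varphi(x(t_i)-x_0(t_i))\big].
$$
Apply Theorem \ref{value}(ii) between consecutive jump times and \eqref{jump} at each of them. This gives
$$
V(0,\xi)\le\int_0^T\big[c+K\|x-y\|\big]dt+\sum_i\big[\sigma_i(a_i)+\beta\|x(t_i)-x_0(t_i)\|\big]+V(T,x(T)).
$$
By optimality, $J(\nu_0,0)=\int_0^Tc_0\,dt=V(0,\xi)-V(T,x_0(T))$. The choice of $T$ and $\delta$ therefore yields
$$
J(\nu,a)>J(\nu_0,0)+\beta\left(\int_0^T\pi(t,\nu)dt+\sum_i\|a_i\|-\alpha\right).
$$
By Ekeland's principle there is $(\nu_n,a^n)$, with $\nu_n=(y_n,v_n,c_n)$ and state $x_n$, which minimizes $J+\varepsilon d(\cdot,(\nu_n,a^n))$ and satisfies $J(\nu_n,a^n)\le J(\nu_0,0)$. In particular,
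\begin{equation}\label{close}
\int_0^T\pi(t,\nu_n(t))dt+\sum_i\|a_i^n\|<\alpha\le n^{-2}.
\end{equation}

\medskip\noindent\textit{Step 3: First order conditions.}
Put $w_n:=-K\nabla\varphi(x_n-y_n)$ on $[0,T]$ and $w_n:=0$ afterwards. Define
$$
\bar p_n(t):=\int_t^\infty S(s-t)^*w_n(s)ds,\qquad
p_n(t):=\bar p_n(t)-\beta\sum_{t_i\ge t}S(t_i-t)^*\nabla\varphi(x_n(t_i)-x_0(t_i)),
$$
and $q_n:=B^*p_n$. By \eqref{kK} and the choice of $\beta$, we have $\|\bar p_n(t)\|\le k(t)$ and $\|p_n(t)-\bar p_n(t)\|\le M/n$.

As $\|a_i^n\|<\alpha$, we may replace $a_i^n$ by $a_i^n-sh$ for $h\in E$ and small $s>0$. Divide the change in $J$ by $s$ and let $s\downarrow0$. Dominated convergence and the sublinearity of $\sigma_i$ give
\begin{equation}\label{sens}
\ip{-p_n(t_i)}h\le\sigma_i(-h)+(\beta+\varepsilon)\|h\|.
\end{equation}

Next let $F_n(t,\nu):=c+K(t)\varphi(x_n(t)-y)+\beta\pi(t,\nu)$, and let $\nu=(y,v,c)$ be any measurable selector of $\Omega$. Let $\tau\in(0,T)\setminus\{t_1,\dots,t_n\}$ be a Lebesgue point of $v-v_n$ and of $F_n(\cdot,\nu(\cdot))-F_n(\cdot,\nu_n(\cdot))$. Replace $\nu_n$ by $\nu$ on $[\tau,\tau+s]$, and call the new state $x^s$. Then $x^s=x_n$ on $[0,\tau]$, $\sup_t\|x^s(t)-x_n(t)\|=O(s)$, and
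$$
s^{-1}(x^s(t)-x_n(t))\to S(t-\tau)B(v(\tau)-v_n(\tau))\qquad\text{for every }t>\tau.
$$
The change of state on $[\tau,\tau+s]$ alters $J$ by $O(s)\int_\tau^{\tau+s}K=o(s)$. Since $\varphi$ is Lipschitz and Gateaux differentiable, dominated convergence gives, at $t=\tau$ and for the point $\nu=\nu(\tau)$,
\begin{equation}\label{max}
\ip{q_n(t)}v-F_n(t,\nu)\le\ip{q_n(t)}{v_n(t)}-F_n(t,\nu_n(t))+\varepsilon.
\end{equation}
It follows that for a.e.\ $t\in[0,T]$, inequality \eqref{max} holds for \textit{all} $\nu\in\Omega(t)$. Otherwise the measurable selection theorem would give a selector violating it on a set of positive measure.

\medskip\noindent\textit{Step 4: Conditions \eqref{T}, \eqref{S}, and \eqref{M}.}
Now let $n\to\infty$, and write $\beta_n,\theta_n$ for the parameters. The dual of the separable space $L^1(\R_+,E)$ is the space of bounded, weakly$^*$ scalarly measurable $E^*$-valued functions; see \cite[Chapter 12]{fa99}. Since $\|w_n\|\le K$, there are a subsequence and a weakly$^*$ scalarly measurable $w$ with $\|w\|\le K$ such that
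$$
\int_0^\infty\ip{w_n}{\psi}dt\to\int_0^\infty\ip w\psi dt\qquad\text{for all measurable $\psi$ with }\int_0^\infty K\|\psi\|dt<\infty.
$$
Put $p(t):=\int_t^\infty S(s-t)^*w(s)ds$ and $q:=B^*p$. Then $(p,w)$ is an adjoint pair and $\|p\|\le k$, so \eqref{T} holds by \eqref{kK}. For every $t$, both $\bar p_n(t)$ and $p_n(t)$ converge weakly$^*$ to $p(t)$. From \eqref{sens} and the upper semicontinuity of $V^\circ_x(t_i,\cdot\,;h)$ we obtain \eqref{S} at each $t_i$, and hence at every time by Step 1. Fatou's lemma, applied on arbitrary bounded measurable sets, shows that for every $j$,
\begin{equation}\label{fatou}
\ip{w(t)}{e_j}\le\limsup_{n\to\infty}\ip{w_n(t)}{e_j}\quad\text{a.e.}
\end{equation}

The bounds in \eqref{close} are summable, so $\pi(t,\nu_n(t))\to0$ a.e. For both choices of $\pi_1$ this implies $y_n(t)\to x_0(t)$ and $v_n(t)\to v_0(t)$ a.e. Let $c_*:=\min\{c_0,\liminf_nc_n\}$. As $\hat G(t,\cdot)$ has a closed graph, $(v_0(t),c_*(t))\in\hat G(t,x_0(t))$ a.e. Theorem \ref{value}(ii) with $y=x=x_0$ gives $\int_0^Tc_*\ge\int_0^Tc_0$ for every $T$. Hence $\liminf_nc_n\ge c_0$ a.e.

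Take $y=y_n(t)$ in \eqref{max} and maximize over $(v,c)$. We obtain $H(t,y_n(t),q_n(t))\le\ip{q_n(t)}{v_n(t)}-c_n(t)+o(1)$. Since $\{q_n(t)\}$ is bounded, it follows that
\begin{equation}\label{almost}
\limsup_{n\to\infty}\big[H(t,x_0(t),q_n(t))-\ip{q_n(t)}{v_0(t)}+c_0(t)\big]\le0\quad\text{a.e.}
\end{equation}
The function $H(t,x_0(t),\cdot)$ is weakly$^*$ lower semicontinuous, so \eqref{M} holds.

\medskip\noindent\textit{Step 5: Norm convergence of $q_n$.}
Suppose that $(A,B)$ has compact reachable sets. Let $N$ and $1/\eta$ be positive integers. For $t\in((j-1)\eta,j\eta]$, apply \eqref{adj} to $\bar p_n-p$ with $T=j\eta$. Integrating and using \eqref{supp}, we get
$$
\int_0^N\|B^*(\bar p_n-p)\|dt\le\sum_{j=1}^{N/\eta}\ \sup_{x\in\Rch(0,\eta)}\ip{\bar p_n(j\eta)-p(j\eta)}x+2Me^\omega\eta\int_0^NK\,dt.
$$
A bounded weakly$^*$ null sequence converges to zero uniformly on compact sets. So the sum tends to $0$ as $n\to\infty$. As $\eta$ can be taken arbitrarily small, $\|q_n-q\|\to0$ in $L^1(0,N)$ for every $N$. Along a further subsequence, for which \eqref{fatou} remains valid,
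\begin{equation}\label{strong}
\|q_n(t)-q(t)\|\to0
\end{equation}
for a.e.\ $t$.

Without compactness, let $t$ satisfy \eqref{almost} and the interiority and differentiability assumptions in (i). Write $\ell^*=\nabla_vL(t,x_0(t),v_0(t))$. Testing \eqref{almost} with all $v\in v_0(t)+s\B$ gives $s\limsup_n\|q_n(t)-\ell^*\|\le o(s)$ as $s\downarrow0$. So \eqref{strong} holds at such $t$ as well.

\medskip\noindent\textit{Step 6: The adjoint inclusions.}
Fix $t$ outside all the null sets met so far, and omit it from the notation. Fix $j$ and put $y_n':=y_n-\theta_ne_j$. For large $n$ we have $\|y_n'-x_0\|\le1$. By \eqref{max} and \eqref{quad}, every $(v,c)\in\hat G(y_n')$ satisfies
\begin{equation}\label{key}
\ip{q_n}v-c-\beta_n\pi_1(y_n',v,c)\le\ip{q_n}{v_n}-c_n-\beta_n\pi_1(\nu_n)-\theta_n\ip{w_n}{e_j}+\theta_n\kappa_n,
\end{equation}
where $\kappa_n:=2^jK/n+\beta_n+1/n\to0$.

\smallskip
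\textit{Part} (ii). For large $n$ we have $\pi_1(\nu_n)=0$. Choosing $(v,c)=(f,\tilde L)(y_n',u_0)$ in \eqref{key} gives
$$
\ip{w_n}{e_j}\le\frac{\tilde H(y_n'+\theta_ne_j,u_0,q)-\tilde H(y_n',u_0,q)}{\theta_n}+\left\langle q_n-q,\frac{f(y_n,u_0)-f(y_n',u_0)}{\theta_n}\right\rangle+\kappa_n.
$$
The middle term tends to $0$ if \eqref{strong} holds. It also tends to $0$ if $f(\cdot,u_0)$ is compactly Lipschitzian at $x_0$, because $q_n-q$ is bounded and weakly$^*$ null. In both cases \eqref{fatou} yields $\ip w{e_j}\le\tilde H^\circ_x(x_0,u_0,q;e_j)$ for every $j$. By density and homogeneity, this is \eqref{AI}.

\smallskip
\textit{Part} (i). We have $-\beta_n\|v-v_0\|=\min\{\ip r{v-v_0}\mid r\in Z^*,\ \|r\|\le\beta_n\}$. The ball is weakly$^*$ compact and convex, and $\hat G(y_n')$ is convex. By the minimax theorem for separately affine continuous functions, there is $r_n$ with $\|r_n\|\le\beta_n$ such that the supremum of the left-hand side of \eqref{key} equals $H(y_n',q_n+r_n)-\ip{r_n}{v_0}$. Since $-\beta_n\|v_n-v_0\|\le\ip{r_n}{v_n-v_0}$, it follows that
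$$
H(y_n',q_n+r_n)\le\ip{q_n+r_n}{v_n}-c_n-\theta_n\ip{w_n}{e_j}+\theta_n\kappa_n.
$$
On the other hand, $(v_n,c_n)\in\hat G(y_n)$, so for every $z^*\in Z^*$,
$$
H(y_n,q_n+r_n+\theta_nz^*)\ge\ip{q_n+r_n}{v_n}-c_n+\theta_n\ip{z^*}{v_n}.
$$
Subtracting, we find
$$
\ip{w_n}{e_j}+\ip{z^*}{v_n}\le\frac{H(y_n'+\theta_ne_j,\,q_n+r_n+\theta_nz^*)-H(y_n',\,q_n+r_n)}{\theta_n}+\kappa_n.
$$
If \eqref{strong} holds, then $(y_n',q_n+r_n)\to(x_0,q)$ in norm. By \eqref{fatou} and $v_n\to v_0$,
$$
\ip w{e_j}+\ip{z^*}{v_0}\le H^\circ(x_0,q;e_j,z^*)\qquad\text{for all $j$ and all }z^*\in Z^*.
$$
The exceptional set of times does not depend on $z^*$. By density and homogeneity, this is \eqref{HI}. \qed

\subsection{Proof of Theorem \ref{neg}}\label{pf-neg}
The curve $a$ below is modeled on \cite[Example 1.35]{mo06}. The function $b$ is of the kind used by Borwein and Fabian \cite{bf93} to distinguish Gateaux from Fr\'echet differentiability.

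\medskip\noindent\textit{Step 1: Directions and functionals.}
Since $B\ne0$, there are $z\in Z$ and $e^*\in E^*$ with $\ip{e^*}{Bz}=2$. Fix $\eta\in(0,1]$ so small that Proposition \ref{reach}(iii) applies and $\ip{e^*}{S(t)Bz}\ge1$ on $[0,3\eta]$. Let $\tau:=2+3\eta$ and $I_j:=[2+(j-1)\eta,\,2+j\eta)$ for $j=1,2,3$. For $t\in[2,\tau]$ put
$$
\Phi(t):=S(\tau-t)B,\qquad\bar z(t):=z/\ip{e^*}{\Phi(t)z}.
$$
Then $\ip{e^*}{\Phi(t)\bar z(t)}=1$, and the set $C:=\{\Phi(t)\bar z(t)\mid t\in[2,\tau]\}$ is compact.

By Proposition \ref{reach}(iii) there are measurable $z_n':I_2\to\B$ and a weakly$^*$ null sequence $\{x_n^*\}_{n\ge0}$ with $\inf_n\ip{x_n^*}{\int_{I_2}\Phi z_n'\,dt}>0$. Set
$$
z_n(t):=z_n'(t)-\ip{e^*}{\Phi(t)z_n'(t)}\bar z(t),\qquad\zeta_n:=\int_{I_2}\Phi(t)z_n(t)dt.
$$
The $z_n$ are uniformly bounded and $\ip{e^*}{\Phi(t)z_n(t)}=0$. Since $x_n^*\to0$ uniformly on $C$, we still have $\liminf_n\ip{x_n^*}{\zeta_n}>0$. After multiplying the $x_n^*$ by a constant and passing to a subsequence,
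$$
\ip{x_n^*}{\zeta_n}\ge5,\qquad|\ip{x_{n+1}^*}{\zeta_n}|\le1,\qquad\sup_{x\in C}|\ip{x_n^*}x|\le\tfrac12.
$$
Changing the sign of the pair $(x_{n+1}^*,z_{n+1})$ where necessary, successively for $n=0,1,\dots$, we also arrange that $\ip{x_n^*}{\zeta_{n+1}}\ge0$. The weakly$^*$ null sequence $y_n^*:=x_n^*+x_{n+1}^*$ then satisfies
\begin{equation}\label{yn}
\ip{y_n^*}{\zeta_n}\ge4,\qquad\ip{y_n^*}{\zeta_{n+1}}\ge4,\qquad\sup_{x\in C}|\ip{y_n^*}x|\le1.
\end{equation}

\medskip\noindent\textit{Step 2: The data.}
For $t\in I_2$, let $a(t,\cdot):\R\to Z$ vanish on $(-\infty,0]$, equal $2^{-n}z_n(t)$ at $2^{-n}$, be affine on each interval $[2^{-n-1},2^{-n}]$, and be constant on $[1,\infty)$. Its slopes on these intervals are $2z_n(t)-z_{n+1}(t)$, so it is Lipschitz uniformly in $t$. Moreover $\ip{e^*}{\Phi(t)a(t,\sigma)}=0$ for all $\sigma$. For $\sigma\in[2^{-n-1},2^{-n}]$, the function $a(\cdot,\sigma)$ is $\sigma$ times a convex combination of $z_n$ and $z_{n+1}$. By \eqref{yn},
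\begin{equation}\label{push}
\left\langle y_n^*,\int_{I_2}\Phi(t)a(t,\sigma)dt\right\rangle\ge4\sigma\qquad(2^{-n-1}\le\sigma\le2^{-n}).
\end{equation}
Define
$$
b(x):=\sup_{n\ge0}\big(\ip{y_n^*}x-2^{-n-1}\big)^+.
$$
This function is convex, Lipschitz, and nonnegative, and $b(0)=0$. For $h\in E$ and any $N$, the terms with $n<N$ vanish at $\theta h$ when $\theta$ is small. Hence $\limsup_{\theta\downarrow0}b(\theta h)/\theta\le\sup_{n\ge N}|\ip{y_n^*}h|$, which tends to $0$ as $N\to\infty$. So $b$ has Gateaux derivative $0$ at the origin.

Consider the additive problem with the following data.
$$
\begin{array}{c|c|c|c}
t&U(t)&g(t,x)&L(t,x,v)\\\hline
I_1&\{\mu\bar z(t)\mid0\le\mu\le1\}&0&-\ip{e^*}{\Phi(t)v}\\
I_2&\{0\}&a\big(t,\ip{e^*}{S(\tau-t)x}\big)&0\\
I_3&\{0\}&0&\eta^{-1}b(S(\tau-t)x)\\
\text{otherwise}&\{0\}&0&0
\end{array}
$$
Hypotheses $(\mathrm H_1)$, $(\tilde{\mathrm H}_1)$, and $(\mathrm H_2)$ hold, with $\gamma,l_1,l_2$ constant on $[0,\tau]$ and zero afterwards.

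\medskip\noindent\textit{Step 3: The optimal process.}
Take a process with $x(2)=0$, and put $Y(t):=S(\tau-t)x(t)=\int_2^t\Phi(s)v(s)ds$ for $t\in[2,\tau]$. On $I_1$ we have $v=\mu\bar z$ with $\mu(t)\in[0,1]$. Let $\sigma:=\int_{I_1}\mu\,dt\in[0,1]$. The cost incurred on $I_1$ is $-\sigma$. On $I_2$ the function $\ip{e^*}{Y(t)}$ is constant and equal to $\sigma$, so $v(t)=a(t,\sigma)$ there. Hence on $I_3$,
$$
Y(t)=\int_{I_1}\mu\Phi\bar z\,ds+\int_{I_2}\Phi(s)a(s,\sigma)ds.
$$
If $\sigma\in[2^{-n-1},2^{-n}]$, then \eqref{yn} and \eqref{push} give
$$
b(Y(t))\ge-\sigma+4\sigma-2^{-n-1}\ge2\sigma\qquad(t\in I_3).
$$
So the cost on $[2,\tau]$ is at least $\sigma$. If $\sigma=0$, the process vanishes on $[2,\tau]$. Thus for $\xi=0$ the zero process is the only optimal one.

\medskip\noindent\textit{Step 4: Proof of {\rm(i)}.}
Let $(p,w)$ satisfy \eqref{AI} or \eqref{HI} along the zero process, with a multiplier $\lambda\ge0$. We test \eqref{HI} only with directions $(h,0)$. There are three cases.
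\begin{itemize}
\item Outside $I_2\cup I_3$, neither $H$ nor $\tilde H$ depends on $x$, so $w=0$.
\item On $I_3$, both equal $-\lambda\eta^{-1}b(S(\tau-t)x)$. This function is concave and has Gateaux derivative $0$ at the origin, so $w=0$.
\item On $I_2$, both equal $\ip q{g(t,x)}$, so $\|w(t)\|\le\gamma\|p(t)\|$.
\end{itemize}
By \eqref{adj} and Gronwall's inequality, $p(\tau)=0$ implies $p=0$ on $[2,\tau]$. On $I_1$ we have $H(t,0,0)=\lambda$, whereas the right-hand side of \eqref{M} is $0$. Therefore
\begin{equation}\label{contra}
p(\tau)=0\text{ and \eqref{M}}\quad\Longrightarrow\quad p=0\text{ on }[2,\tau]\text{ and }\lambda=0.
\end{equation}
Since $w=0$ after $\tau$, we have $\|p(\tau)\|\le Me^{\omega(T-\tau)}\|p(T)\|$ for $T\ge\tau$. So \eqref{T} forces $p(\tau)=0$, and \eqref{contra} excludes $\lambda=1$.

\medskip\noindent\textit{Step 5: Proof of {\rm(ii)}.}
Keep the data on $[2,\tau)$. Elsewhere let $g=0$ and
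$$
\begin{array}{c|c|c}
t&U(t)&L(t,x,v)\\\hline
[0,1)&\rho Me^\omega\B&0\\
{[1,2)}&\{0\}&N\|x\|\\
{[\tau,\infty)}&\B&e^{-rt}\psi(\|v\|)
\end{array}
$$
Here $r>\omega+M$, $\psi(s)=s^2$ for $s\le1$, and $\psi(s)=2s-1$ for $s\ge1$. The hypotheses hold with $\gamma=1$ and $l=2e^{-rt}$ after $\tau$. By Step 3, $V(2,0)=0$, and only the zero process attains this value. The Lipschitz rank $k(2)$ of $V(2,\cdot)$ does not depend on $N$, so we may take $N:=Me^\omega(k(2)+1)$.

Every process satisfies $\|x(2)\|\le Me^\omega\|x(t)\|$ for $t\in[1,2]$. Its cost is therefore at least
$$
(k(2)+1)\|x(2)\|+V(2,x(2))\ge\|x(2)\|.
$$
If $\|\xi\|\le\rho$, the control $u(t)=-S(t)\xi$ on $[0,1)$, followed by $u=0$, gives $x(1)=0$ and cost $0$. So optimal processes exist, and all of them vanish on $[2,\infty)$.

Along any of them, \eqref{M} gives $\ip{p(t)}v\le\lambda e^{-rt}\|v\|^2$ for all $v\in\B$ and a.e.\ $t\ge\tau$. Thus $p=0$ a.e.\ on $[\tau,\infty)$, and everywhere on that interval by weak$^*$ continuity. The proof of \eqref{contra} used only the data on $[2,\tau)$, so $\lambda=0$ and $p=0$ on $[2,\infty)$. For $\lambda=0$, the functions $H$ and $\tilde H$ do not depend on $x$ when $t<2$. Hence $w=0$ there, and $p\equiv0$.

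\medskip\noindent\textit{Step 6: Nonseparable spaces.}
Let $A=0$, $B=\mathrm{Id}$, and $\dim E=\infty$. The Josefson--Nissenzweig theorem \cite[Chapter XII]{di84} states that $E^*$ contains a weakly$^*$ null sequence of unit vectors $x_n^*$. In Step 1 use this sequence and constant $z_n'\in\B$ with $\ip{x_n^*}{z_n'}\ge1/2$. The Lipschitz continuity of $V(2,\cdot)$ follows from Gronwall's inequality, by using the same control from both initial states. Separability was not used elsewhere in Steps 1--5. \qed

\begin{rem}
If $E$ is a Hilbert space, $A=0$, and $B=\mathrm{Id}$, one may take $z,z_0,z_1,\dots$ orthonormal, $e^*=z$, and $x_n^*=5z_n/\eta$. For each $q$, the slopes $\ip q{2z_n-z_{n+1}}$ of $\ip q{a(t,\cdot)}$ then tend to $0$. So in the problem of part (i), $\tilde H(t,\cdot,u,q)$ is strictly differentiable in the sense of \cite{cl83} along the optimal trajectory, for all $u$ and $q$. The condition that fails is then Pontryagin's adjoint equation $-\dot p=\nabla_x\tilde H$ itself.
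\end{rem}

\end{document}
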